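\documentclass[envcountsect,envcountsame]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newcommand{\set}[1]{\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Ha}{\mathrm{H}^{\downarrow}_{\alpha}}
\newcommand{\Hemp}{\widehat{\mathrm{H}}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Norm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\syn}{syn}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Diff}{Diff}

\title{Efficient Private Error Correction at the Shannon Limit against a Quantum~Attacker}
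\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Private error correction lets two parties remove the differences between
  their copies of a raw key by means of a message that looks completely random
  to an attacker. It is needed when the raw key depends on a long-term secret
  that is to be used again. For an error rate $p$, it is impossible if the
  attacker's entropy rate is below the binary entropy $h(p)$. Random linear
  codes reach this limit, but no efficient decoder is known for them. The
  efficient scheme of Dodis and Smith, proven quantum-secure by Fehr and
  Schaffner, does not reach it.

  We reach the limit in polynomial time. For all constants $p<1/2$,
  $\tau>h(p)$ and $\eps>0$, we construct a family of binary linear codes of
  length $n$ with syndromes of at most $(h(p)+\eps)n$ bits. A publicly chosen
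  random member efficiently corrects any $pn$ errors that are independent of
  this choice, and its syndrome is close to uniform for every quantum attacker
  who has $\tau n$ bits of min- or collision-entropy in the raw key. Failure
  probability and distance from uniform are both $2^{-\Omega(n)}$. We give two
  applications. First, keeping a long-term key re-usable during one-way error
  correction and privacy amplification costs asymptotically nothing in key rate
  or noise tolerance. Second, there are efficiently decodable binary linear
  codes of linear dual distance at every rate below the capacity of every
  binary symmetric channel. The results are asymptotic, and the constants are
  far from practical.
\end{abstract}

\section{Introduction}

Suppose that Alice holds a raw key $X\in\set{0,1}^n$, that Bob holds a copy
$X'$ with up to $pn$ errors, and that $X$ has $\tau n$ bits of entropy given a
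quantum system $B$. To remove the errors, Alice can send a syndrome of $X$. In
general the syndrome is correlated with $B$, and this is harmful if $B$
comprises, besides the attacker's state, a password or long-term key from which
$X$ was derived. {\em Private} error correction asks for a message that allows
Bob to decode and yet is uniform and independent of $B$. In other words, one
and the same function has to be a decodable syndrome and a strong extractor.

Dodis and Smith~\cite{DS05} introduced this task and solved it for classical
$B$, using $\delta$-biased families of algebraic-geometry codes. Fehr and
Schaffner~\cite{FS08} proved that $\delta$-biased masking withstands quantum
side information. As a result, for every $\tau>0$, {\em some} constant error
rate can be corrected efficiently and privately against a quantum attacker.
This is the tool that provides noise tolerance in the quantum identification
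and key-distribution schemes of~\cite{DFSS07} and in the key-recycling schemes
of Fehr and Salvail~\cite{FS17}, who point to the limited amount of tolerable
noise as a drawback.

The basic question is what privacy costs. Without it, $h(p)n+o(n)$ bits of
communication suffice in polynomial time, where $h$ is the binary entropy, as
long as the errors do not depend on Alice's coins~\cite{Smi07}. A secret key
can then be extracted whenever $\tau>h(p)$. Without efficiency, a random linear
code is private in that same range. To our knowledge, it has been open whether
efficiency, privacy and the threshold $\tau>h(p)$ can be had together, even
against a classical attacker. The difficulty is that exponentially small
leakage forces the code to have no parity check of weight $o(n)$, whereas the
usual ways of approaching capacity efficiently, such as concatenation or sparse
graphs, rely on short parity checks.

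We show that asymptotically privacy costs nothing. For all constants $p<1/2$,
$\tau>h(p)$ and $\eps>0$, we construct a random binary matrix $H_J$ with at
most $(h(p)+\eps)n$ rows such that Bob recovers $X$ from $J$, $H_JX$ and $X'$
in polynomial time, while $H_JX$ is uniform given $B$ and $J$. Both statements
hold up to an error $2^{-\Omega(n)}$. More generally, Bob's string may be over
any fixed alphabet, with $h(p)$ replaced by a bound on the empirical
conditional entropy. This covers losses and quantized soft information. As
in~\cite{Smi07}, the error pattern is arbitrary but must be independent of the
public coins $J$, which is the case when Alice picks $J$ after the raw keys
have been established. The codes of~\cite{DS05} do not need this assumption,
but no scheme can reach the threshold without it (see Section~\ref{sec:main}).

The construction has two stages. In the first, Alice privately transmits a
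message whose length is a tiny constant fraction of $n$. She hashes many random
constant-size blocks of $X$ and masks the hash values with a codeword of an
interleaved algebraic-geometry code over a constant-size field $\Fq$. For each
symbol of the mask, Bob obtains a list of candidates. Near the threshold, these
lists have size about $q^{h(p)/\tau}$ per field element. This is out of reach
of Guruswami--Sudan list recovery~\cite{GSu99}, which for the codes we need
stops at about $\sqrt q$ because of the Drinfeld--Vl\u{a}du\c{t} bound. We gain
a second factor of order $\sqrt q$ by carrying over to function fields the
{\em hidden-derivative} interpolation that Brakensiek, Chen, Putterman, Zhang
and Zheng~\cite{BCPZZ26} recently developed for Reed--Solomon codes (see
also~\cite{Jer26,HKS26}). This gives Bob a differential equation for the mask.
The root-finding step of~\cite{BCPZZ26} requires large characteristic, so we do
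not solve the equation. We show instead that it rules out one short Taylor
expansion of the mask at each of $\Omega(n)$ further points, and that this is
enough to set up an erasure channel from Alice to Bob.

In the second stage, the short message carries ordinary syndromes of the first
few segments of $X$. Every later syndrome is encrypted with a pad extracted
from the segments that Bob has already decoded. Splitting a transmission into a
small, well-protected part and a payload is familiar from~\cite{GSm16}, and
chaining from wiretap coding~\cite{SV13}. For the security of both stages, we
treat the state as a matrix-valued function, as in~\cite{FS08}. In place of a
single $L_2$-estimate, we bound the component belonging to each set of blocks
separately, by Dupuis' interpolation method~\cite{Dup23} and a R\'enyi version
of entropy sampling~\cite{KR11,Wul10}.

The first application is the one that motivated~\cite{DS05,FS08}. From a noisy
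raw key that depends on a long-term key $K$, Alice and Bob can efficiently
distill a secret key at any rate below $\tau-h(p)$, using one authenticated
message, such that neither the message nor the new key reveals anything about
$K$. This is the rate of the standard method, which does not protect $K$.

The second application concerns codes. Algebraic-geometry codes yield binary
codes of linear dual distance that are efficiently decodable from a small
constant fraction of errors~\cite{ALT01,Shp09}. For error rates close to $1/2$,
efficient list decoding is known with dual distance
$n^{\Omega(1)}$~\cite{KSS19}; see~\cite{Kop26} for a recent account. Those
results handle worst-case errors. For {\em random} errors, we obtain dual
distance $\Omega(n)$ at every constant error rate below $1/2$ and every code
rate below capacity, by a randomized construction.

Section~\ref{sec:prelim} collects definitions and known facts. The main theorem
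is stated in Section~\ref{sec:main}, and Section~\ref{sec:proof} contains its
proof. Sections~\ref{sec:AppI} and~\ref{sec:AppII} treat the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Terminology}

Logarithms are binary, $[n]=\set{1,\ldots,n}$, and quantum systems have finite
but arbitrary dimension. A state that is classical on $X$ is written as
$\rho_{XB}=\sum_x P_X(x)\,|x\rangle\langle x|\otimes\rho_B^x$. We identify it
with the matrix-valued function $x\mapsto P_X(x)\rho_B^x$. For a matrix-valued
function $M$ and $\alpha\geq1$, we put
$$
\Norm{M}_\alpha:=\Big(\sum_x\|M(x)\|_\alpha^\alpha\Big)^{1/\alpha},
$$
where $\|\cdot\|_\alpha$ is the Schatten norm. All finite fields have
characteristic $2$, so addition is bit-wise xor. Unless said otherwise,
``linear'' refers to $\mathbb{F}_2$.

\subsection{Distance and Entropy Measures}

\begin{definition}[\cite{Renner05}]
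Let $\rho_U$ be the fully mixed state on the register $X$. The {\em distance
from uniform} and the {\em collision-entropy} of $\rho_{XB}$ given $B$ are
\begin{align*}
d(\rho_{XB}|B)&:=\|\rho_{XB}-\rho_U\otimes\rho_B\|_1\,,\\
\Ent_2(\rho_{XB}|B)&:=\sup_{\sigma_B}\,-\log\sum_xP_X(x)^2
\tr\big((\sigma_B^{-1/4}\rho_B^x\,\sigma_B^{-1/4})^2\big)\,,
\end{align*}
where $\sigma_B$ ranges over the invertible density matrices.
\end{definition}
The collision-entropy is at least the conditional min-entropy~\cite{Renner05},
so our results also hold under a min-entropy assumption. If $Y$ is an $m$-bit
function of $X$, then tensoring $\sigma_B$ with the fully mixed state on $Y$
shows that
\begin{equation}\label{eq:chain}
\Ent_2(\rho_{XYB}|YB)\geq\Ent_2(\rho_{XB}|B)-m\,.
\end{equation}
We also use R\'enyi entropies of order close to one. Throughout,
$\alpha=1+\beta$ and $\gamma=\beta/(2\alpha)$, so that $2\gamma+1/\alpha=1$.
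With inverses taken on the support, let
$$
\Ha(X|B):=-\frac1\beta\log\sum_x
\tr\big((\rho_B^{-\gamma}\,P_X(x)\rho_B^x\,\rho_B^{-\gamma})^\alpha\big)\,,
$$
and let $\Ent(X|B)$ be the conditional von Neumann entropy.

\begin{lemma}\label{lem:renyi}
Let $0<\beta\leq1/3$. Then $\Ent_2(\rho_{XB}|B)\leq\Ha(X|B)\leq\Ent(X|B)$. If
$X$ is a single bit, then $0\leq\Ha(X|B)\leq1$ and
$\Ha(X|B)\geq\Ent(X|B)-6\beta$.
\end{lemma}
The first claim follows from~\cite[Corollary~4]{TBH14}, which bounds $\Ent_2$ by
$\Ent^\downarrow_{3/2}$, and from monotonicity in the order. Non-negativity
holds for every classical $X$. The last inequality is proven, with
$\log^25<6$ in place of $6$, in~\cite[Appendix~B]{DFR20}.

\subsection{Error Correction without Privacy}

Let $\Gamma$ be a finite alphabet. For $x\in\set{0,1}^n$ and $x'\in\Gamma^n$,
the {\em empirical conditional entropy} $\Hemp(x|x')$ is the Shannon entropy of
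$x_i$ given $x'_i$ for a uniformly random $i\in[n]$. If $x$ and $x'$ are binary
and differ in at most $pn\leq n/2$ positions, then $\Hemp(x|x')\leq h(p)$. We
call a distribution on $\set{0,1}\times\Gamma$ an {\em $R$-source} if its first
component has entropy at most $R$ given the second. The following facts are
standard (cf.~\cite{CK11,Smi07}); a proof is in Appendix~\ref{app:types}.

\begin{lemma}\label{lem:types}
Fix $\Gamma$, $R\geq0$ and $\eta>0$. The following hold uniformly over all
$R$-sources.
\begin{enumerate}
\item[(a)] For $x'\in\Gamma^b$ let
$\cT(x'):=\set{x\in\set{0,1}^b:\Hemp(x|x')\leq R+\eta/2}$. For large $b$ we have
$|\cT(x')|\leq2^{(R+\eta)b}$. If $(x,x')$ consists of $b$ independent samples of
an $R$-source, then $\Pr[x\in\cT(x')]\to1$ as $b\to\infty$.
\item[(b)] Let $\Hemp(x|x')\leq R$, and permute the $n$ pairs $(x_i,x'_i)$
uniformly at random. There is an $R$-source such that every event is at most
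$(n+1)^{2|\Gamma|}$ times as likely for the permuted sequence as for $n$
independent samples of that source.
\item[(c)] For large $t$, there is an efficiently samplable random binary
$\lfloor(R+4\eta)t\rfloor\times t$ matrix $H'$ such that, if $(x,x')$ consists
of $t$ independent samples of an $R$-source, a polynomial-time algorithm
recovers $x$ from $x'$, $H'x$ and the coins of $H'$, except with probability
$2^{-\Omega(t)}$.
\end{enumerate}
\end{lemma}

\section{The New Error-Correction Result}\label{sec:main}

Our main theorem says that efficient private error correction is possible as
soon as the attacker's uncertainty per bit exceeds Bob's by a constant.

\begin{theorem}\label{thm:main}
Fix a finite alphabet $\Gamma$ and constants $0\leq R<\tau\leq1$ and $\eps>0$.
There is a constant $c>0$ such that, for all sufficiently large $n$, there are
a family $\set{H_j}_{j\in\cJ}$ of binary matrices of equal size, with $n$
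columns and at most $(R+\eps)n$ rows, and a deterministic algorithm $\Dec$ with
the following properties. Here $J$ is uniform over $\cJ$ and independent of
everything else.
\begin{description}
\item[Efficiency.] An index $j$ consists of two permutations of $[n]$ and
polynomially many bits. Computing $H_j$ and running $\Dec$ take time polynomial
in $n$.
\item[Correctness.] For all $x\in\set{0,1}^n$ and $x'\in\Gamma^n$ with
$\Hemp(x|x')\leq R$,
$$
\Pr\big[\Dec(J,H_Jx,x')\neq x\big]\leq2^{-cn}.
$$
\item[Privacy.] For every state $\rho_{XB}$ that is classical on
$X\in\set{0,1}^n$ and satisfies $\Ent_2(\rho_{XB}|B)\geq\tau n$,
$$
d\big(\rho_{(H_JX)BJ}\big|BJ\big)\leq2^{-cn}.
$$
\end{description}
\end{theorem}
For Hamming errors, take $R=h(p)$. The theorem can also be put in the masking
form of~\cite{DS05,FS08}. If $C_J$ is uniform over $\ker H_J$, then
$C_J\oplus X$ is a uniformly random preimage of $H_JX$. Choosing a random
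preimage (or a random string, if there is none) maps the uniform distribution
to the uniform distribution, and hence
\begin{equation}\label{eq:mask}
d\big(\rho_{(C_J\oplus X)BJ}\big|BJ\big)\leq2^{-cn}.
\end{equation}

For Hamming errors with $0<p<1/2$, the parameters are optimal even among
inefficient and non-linear schemes. When Bob holds the all-zero string, he has
to identify an arbitrary element of the ball of radius $pn$, so the message
needs $(h(p)-o(1))n$ bits. Next, split this ball into two halves. The uniform
distributions on the halves have min-entropy $(h(p)-o(1))n$, and anyone can tell
their messages apart by running the decoder with $x'=0$. Thus privacy fails for
$\tau<h(p)$. Finally, if the errors could depend on $J$ and on the message,
Bob would have to decode codes uniquely from $pn$ worst-case errors. By the
Elias--Bassalygo bound, the rate of such codes is bounded away from $1-h(p)$.

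\section{The Proof}\label{sec:proof}

Section~\ref{sec:hash} contains the quantum part of the argument, and
Section~\ref{sec:ag} the algebraic part. They are combined in
Section~\ref{sec:short} to transmit a short message, and
Section~\ref{sec:actproof} completes the proof. From now on,
$$
\eta:=\tfrac19\min\set{\eps,\tau-R}\qquad\text{and}\qquad\beta:=\eta/12\,.
$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\Gamma$, $R$, $\tau$
and $\eps$, but never on the state or on the strings $x,x'$.

\subsection{Hashing Random Samples}\label{sec:hash}

In this subsection, $\rho_{XB}$ is classical on $X\in\set{0,1}^n$, and
$\Ent_2(\rho_{XB}|B)\geq\theta n$ for some $\theta\in[0,1]$. Let
$M(x):=\rho_B^{-\gamma}P_X(x)\rho_B^x\,\rho_B^{-\gamma}$. For $S\subseteq[n]$,
let $M(x_S)$ be the sum of $M(x)$ over all $x$ that extend the substring $x_S$,
and put
$$
\phi(S):=\Ha(X_S|B)\,,\qquad\text{so that}\qquad
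2^{-\beta\phi(S)}=\sum_{x_S}\tr\big(M(x_S)^\alpha\big)\,.
$$
We first show that a random sample inherits the entropy rate. For smooth
min-entropy, results of this kind are due to K\"onig and Renner~\cite{KR11} and
Wullschleger~\cite{Wul10}. The version we need follows quickly from the
tilted-state chain rule of Dupuis, Fawzi and Renner~\cite[Theorem~3.2]{DFR20},
which we rederive as~\eqref{eq:tilt}.

\begin{lemma}\label{lem:sample}
If $S$ is a uniformly random subset of $[n]$ of size $l$, then
$$
\Pr\big[\phi(S)<(\theta-\eta)l\big]\leq(3l+1)\,\eu^{-\eta^2l/2}.
$$
\end{lemma}
\begin{proof}
Fix any $S$ and define a state $\nu_{XB}$ by
$$
\nu(x):=2^{\beta\phi(S)}M(x_S)^{\beta/2}M(x)\,M(x_S)^{\beta/2}.
$$
Its marginal on $X_SB$ is $\nu(x_S)=2^{\beta\phi(S)}M(x_S)^\alpha$, so it is
normalized. Let $S'\supseteq S$. Since $\alpha\gamma=\beta/2$ and
$0\leq M(x_{S'})\leq M(x_S)$, we have
$$
\nu(x_S)^{-\gamma}\,\nu(x_{S'})\,\nu(x_S)^{-\gamma}
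=2^{\beta\phi(S)/\alpha}M(x_{S'})\,,
$$
and therefore
\begin{equation}\label{eq:tilt}
\Ha(X_{S'\setminus S}|X_SB)_\nu=\phi(S')-\phi(S)\,.
\end{equation}
In particular, adding one position to $S$ increases $\phi$ by an amount in
$[0,1]$. By Lemma~\ref{lem:renyi} and strong subadditivity,
\begin{align*}
\sum_{i\notin S}\big(\phi(S\cup\set i)-\phi(S)+6\beta\big)
&\geq\sum_{i\notin S}\Ent(X_i|X_SB)_\nu
\geq\Ent(X_{[n]\setminus S}|X_SB)_\nu\\
&\geq\phi([n])-\phi(S)\geq\theta n-\phi(S)\,.
\end{align*}
So if $\phi(S)\leq\theta|S|$, a random new position increases $\phi$ by at least
$\theta-\eta/2$ on average.

Now add random positions one at a time, let $S_l$ be the set after $l$ steps,
and put $\psi_l:=\theta l-\phi(S_l)$. Then $\psi_0=0$. Condition on $S_l$. If
$\psi_l\geq0$, then $\psi_{l+1}-\psi_l$ lies in an interval of length one and
has mean at most $\eta/2$, so Hoeffding's lemma bounds the expectation of
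$\eu^{2\eta(\psi_{l+1}-\psi_l)}$ by $\eu^{3\eta^2/2}$. If $\psi_l<0$, then
$\eu^{2\eta\psi_{l+1}}\leq\eu^{2\eta}\leq3$. Hence
$$
\E\big[\eu^{2\eta\psi_{l+1}}\big]\leq\eu^{3\eta^2/2}\,\E\big[\eu^{2\eta\psi_l}\big]+3\,.
$$
By induction, $\E[\eu^{2\eta\psi_l}]\leq(3l+1)\eu^{3\eta^2l/2}$, and Markov's
inequality gives the claim. \qed
\end{proof}

Next we hash several samples independently. Let $I_1,\ldots,I_j$ be fixed
disjoint subsets of $[n]$ of total size $l$. Let $\pi$ be a uniformly random
permutation of $[n]$, and write $x^{(i)}:=(x_{\pi(a)})_{a\in I_i}$. Let
$A_1,\ldots,A_j$ be independent uniformly random binary matrices, $A_i$ of size
$m\times|I_i|$. Finally, let $V$ be an $m_V$-bit function of $x$ that may depend
on $\pi$ but not on the $A_i$. For given $\pi$ and $A=(A_1,\ldots,A_j)$, the
joint state of the hash values, $V$ and $B$ is the function
$$
\varrho(y,v):=\sum_{x:\ V(x)=v,\ A_ix^{(i)}=y_i\,\forall i}P_X(x)\rho_B^x\,.
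$$
Let $\Av_i$ be the operator that averages such a function over
$y_i\in\set{0,1}^m$, and let $\Delta_i:=\mathrm{id}-\Av_i$.

\begin{lemma}\label{lem:hash}
There are constants $c_0>0$ and $l_0$, depending only on $\eta$, such that if
$l\geq l_0$ and $jm+m_V\leq(\theta-2\eta)l$, then
$$
\E_{\pi,A}\,\Norm{\Delta_1\cdots\Delta_j\,\varrho}_1\leq2^{j-c_0l}.
$$
\end{lemma}
For $j=1$, the left-hand side is the distance of $A_1X^{(1)}$ from uniform given
$V$, $B$ and the coins, and the argument below is that of Dupuis~\cite{Dup23}.
What matters for larger $j$ is that the bound decays with the {\em total} size
of the samples, even if each of them has constant size.

\begin{proof}
Fix $\pi$ and let $S$ be the set of sampled positions. Consider the
complex-linear map $\cA$ that takes a matrix-valued function $K$ of $x_S$ to
$$
(\cA K)(A,y):=\sum_{x_S}K(x_S)\prod_{i=1}^j
\big(\mathbf{1}[A_ix^{(i)}=y_i]-2^{-m}\big)\,.
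$$
In the norms of $\cA K$, we sum over $y$ and average over $A$. The triangle
inequality gives $\Norm{\cA K}_1\leq2^j\Norm{K}_1$. Expanding the square gives
$$
\Norm{\cA K}_2^2=\sum_{x_S,\tilde x_S}\tr\big(K(x_S)^\dag K(\tilde x_S)\big)
\prod_{i=1}^j\big(\Pr[A_ix^{(i)}=A_i\tilde x^{(i)}]-2^{-m}\big)
\leq\Norm{K}_2^2\,,
$$
because the product vanishes unless $x_S=\tilde x_S$. By Riesz--Thorin
interpolation for Schatten classes~\cite{PX03},
$\Norm{\cA K}_\alpha\leq2^j\Norm{K}_\alpha$.

Let $M_v(x_S)$ be the sum of $M(x)$ over the extensions $x$ of $x_S$ with
$V(x)=v$. Then
$$
(\Delta_1\cdots\Delta_j\,\varrho)(y,v)=\rho_B^\gamma\,(\cA M_v)(A,y)\,\rho_B^\gamma\,.
$$
H\"older's inequality for Schatten norms gives
$\|\rho_B^\gamma Z\rho_B^\gamma\|_1\leq\|Z\|_\alpha$ for every matrix $Z$. Using
this, and then H\"older's inequality for the sum over $(y,v)$ and the average
over $A$, we get
\begin{align*}
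\E_A\Norm{\Delta_1\cdots\Delta_j\,\varrho}_1
&\leq2^{(jm+m_V)\beta/\alpha}\Big(\sum_v\Norm{\cA M_v}_\alpha^\alpha\Big)^{1/\alpha}\\
&\leq2^j\,2^{(jm+m_V)\beta/\alpha}\Big(\sum_v\Norm{M_v}_\alpha^\alpha\Big)^{1/\alpha}
\leq2^j\,2^{(jm+m_V-\phi(S))\beta/\alpha}.
\end{align*}
The last step uses that $Z\mapsto\tr(Z^\alpha)$ is superadditive on positive
semi-definite matrices. If $\phi(S)\geq(\theta-\eta)l$, the bound is at most
$2^j2^{-\eta l\beta/\alpha}$. For all other $\pi$ we use the trivial bound
$2^j$, and Lemma~\ref{lem:sample} bounds their probability. \qed
\end{proof}

\subsection{A Mask from a Function Field}\label{sec:ag}

We refer to~\cite{Sti09} for function fields. Let $s$ and $r\geq128s$ be
constant powers of two, and let $q:=r^2$. Level $\lambda$ of the
Garcia--Stichtenoth tower~\cite{GS96} is
$$
F=\Fq(z_1,\ldots,z_\lambda)\,,\qquad
z_{i+1}^r+z_{i+1}=\frac{z_i^r}{z_i^{r-1}+1}\,.
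$$
It is separable of degree $r^{\lambda-1}$ over $\Fq(z_1)$, and its genus is less
than $g:=r^\lambda$. The function $z_1$ has a single pole $P_\infty$, which is
rational. Each of the $r^2-r$ places $z_1=a$ with $a^r+a\neq0$ splits
completely in $F$. Bases of the Riemann--Roch spaces $\cL(iP_\infty)$ with
$i=O(g)$ can be computed in time polynomial in $g$~\cite{SAKSD01,Hess02}. The
same holds for their expansions to precision $O(g)$ at the split places, by
Hensel lifting of the defining equations.

Fix one of the split values $a_0$ and put $z:=1/(z_1-a_0)$. Above the other
split values lie at least $(r-2)g$ rational places, which we call {\em good}.
At a good place $P$, the function $T=z-z(P)$ is a local parameter. We write
$f^{[j]}\in F$ for the $j$-th Hasse derivative of $f\in F$ with respect to $z$.
If $f=\sum_ic_iT^i$ at a good place, then $f^{[j]}=\sum_i\binom ijc_iT^{i-j}$.
In characteristic $2$, this gives the backward Taylor formula
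\begin{equation}\label{eq:taylor}
f=f(P)+\sum_{j\geq1}T^jf^{[j]}
\end{equation}
for every $f$ that is regular at $P$. Differentiation creates few new poles, as
the following lemma shows. Its proof is a local computation, given in
Appendix~\ref{app:poles}.

\begin{lemma}\label{lem:poles}
There is an effective divisor $D$ of degree at most $6g$, with no good place in
its support, such that $f^{[j]}\in\cL(4gP_\infty+jD)$ for all
$f\in\cL(4gP_\infty)$ and $j\geq0$.
\end{lemma}

Our masks are the elements $f=(f_1,\ldots,f_s)$ of $\cV:=\cL(4gP_\infty)^s$. Put
$$
\Sigma:=\Fq^s\,,\qquad N:=\frac{rg}2\,,\qquad k:=\frac r{128s}\,,\qquad
\ell:=\Big(\frac{k^2}{128}\Big)^s=\frac{|\Sigma|}{(2^{21}s^2)^s}\,,
$$
and fix distinct good places $P_1,\ldots,P_N$. Note that $\ell/|\Sigma|$ does
not depend on $q$.

Let $\Pi(i)$ be the number of tuples $(e_1,\ldots,e_k)$ of non-negative integers
of {\em weight} $\sum_jje_j\leq i$. Attach a unit cube to each tuple counted by
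$\Pi(k^2)$. These cubes lie in the simplex of non-negative real tuples of weight
at most $2k^2$, so
$$
\Pi(k^2)\leq\frac{(2k^2)^k}{(k!)^2}\leq(2\eu^2)^k\leq16^k.
$$
As $\Pi(0)=1$, we can fix $k'\in\set{0,k,2k,\ldots,k^2-k}$ with
\begin{equation}\label{eq:growth}
\Pi(k'+k)\leq16\,\Pi(k')\,.
\end{equation}
Let $\cM$ be the set of monomials $\prod_{a=1}^s\prod_{j=0}^kZ_{a,j}^{e_{a,j}}$
in which, for every $a$, we have $e_{a,0}<k^2$ and $(e_{a,1},\ldots,e_{a,k})$
has weight at most $k'$. Thus $|\cM|=(k^2\Pi(k'))^s$, and $\cM$ depends only on
$r$ and $s$. For a polynomial $Q$ in these variables, $Q[f]$ denotes its value
at $Z_{a,j}=f_a^{[j]}$.

The next lemma adapts the substitution and the lattice-point count
of~\cite{BCPZZ26}. Interpolating through several codewords at once goes back
to~\cite{CS03,PV05}.

\begin{lemma}\label{lem:interpolate}
Given lists $L_1,\ldots,L_N\subseteq\Sigma$ of size at most $\ell$, one can
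compute in time polynomial in $g$ a non-zero polynomial $Q$, with monomials in
$\cM$ and coefficients in $\cL(\frac{kN}4P_\infty)$, such that $Q[f]=0$ for
every $f\in\cV$ that satisfies $f(P_i)\in L_i$ for at least $N/2$ indices $i$.
\end{lemma}
\begin{proof}
By Riemann's inequality, the coefficient space has dimension greater than
$kN/4-g\geq kN/8$. So $Q$ is described by more than $|\cM|kN/8$ unknowns in
$\Fq$.

For every $i$ and every $y\in L_i$, expand the coefficients of $Q$ at $P_i$,
substitute
$$
Z_{a,0}=y_a+\sum_{j=1}^kT^jZ_{a,j}\qquad(a=1,\ldots,s)\,,
$$
and require that the result vanishes modulo $T^k$ as a polynomial in the
remaining variables. Every factor $Z_{a,j}$ created by the substitution comes
with a factor $T^j$. Hence, modulo $T^k$, only monomials of weight at most
$k'+k$ for each $a$ occur. The requirement therefore consists of at most
$k\,\Pi(k'+k)^s$ homogeneous $\Fq$-linear equations. By~\eqref{eq:growth}, the
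total number of equations is at most
$$
N\ell\,k\,16^s\,\Pi(k')^s=8^{-s}|\cM|kN\leq|\cM|kN/8\,.
$$
Gaussian elimination thus finds a non-zero solution $Q$.

If $f(P_i)\in L_i$, then $Q[f]$ vanishes to order at least $k$ at $P_i$,
by~\eqref{eq:taylor}. So for $f$ as in the statement, $Q[f]$ has at least $kN/2$
zeros, counted with multiplicity. On the other hand, Lemma~\ref{lem:poles}
bounds the poles of $Q[f]$ by the divisor
$\frac{kN}4P_\infty+sk^2(8gP_\infty+D)$, whose degree is at most
$$
\frac{kN}4+14sk^2g=\frac{kN}4+\frac{14\,kN}{64}<\frac{kN}2\,.
$$
Hence $Q[f]=0$. \qed
\end{proof}

In characteristic $2$, the equation $Q[f]=0$ may have exponentially many
solutions. Nevertheless, it always constrains the first constantly many Taylor
coefficients of $f$, no matter how degenerate it is.

\begin{lemma}\label{lem:exclude}
There is a constant $w=w(r,s)$ with the following property. Let $Q$ have
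monomials in $\cM$ and coefficients in $\Fq[[T]]$, not all divisible by $T$.
From $Q\bmod T^w$, one can compute an element $\xi\in(\Fq[T]/T^w)^s$ such that
no $f\in\Fq[[T]]^s$ with $Q[f]=0$ is congruent to $\xi$ modulo $T^w$.
\end{lemma}
\begin{proof}
We claim that the functions $f\mapsto\mathfrak m[f]$ on $\Fq[T]^s$, for
$\mathfrak m\in\cM$, are linearly independent over $\Fq(T)$. Consider tuples
$f$ of the form $f_a=\sum_{i=0}^kT^iu_{a,i}$ with $u_{a,i}\in\Fq[T^{2k}]$. Since
$2k$ is a power of two, the Hasse derivatives of $u_{a,i}$ of orders
$1,\ldots,k$ vanish. The Leibniz rule gives
$$
f_a^{[j]}=\sum_{i=j}^k\binom ijT^{i-j}u_{a,i}\qquad(0\leq j\leq k)\,.
$$
This is an invertible triangular change of variables, so it turns a non-zero
polynomial in the $f_a^{[j]}$ into a non-zero polynomial in the $u_{a,i}$. The
latter range independently over an infinite set, and the claim follows.

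Consequently, we can fix a set $\cF\subseteq\Fq[T]^s$ of $|\cM|$ tuples such that
the matrix $(\mathfrak m[f^*])_{f^*\in\cF,\,\mathfrak m\in\cM}$ has a non-zero
determinant. Let $v$ be the order of this determinant at $T=0$, and put
$w:=v+k+1$. Neither $\cF$ nor $w$ depends on $Q$.

By Cramer's rule, the product of the determinant with any coefficient of $Q$ is
an $\Fq[T]$-linear combination of the values $Q[f^*]$, $f^*\in\cF$. Some
coefficient of $Q$ is a unit, so some $f^*\in\cF$ has
$Q[f^*]\not\equiv0\pmod{T^{v+1}}$. Output $\xi:=f^*\bmod T^w$. If
$f\equiv f^*\pmod{T^w}$, then the derivatives of $f$ and $f^*$ up to order $k$
agree modulo $T^{v+1}$. Hence $Q[f]\equiv Q[f^*]\not\equiv0\pmod{T^{v+1}}$.
\qed
\end{proof}

Put $\Lambda:=(\Fq[T]/T^w)^s$ and $u:=\lfloor g/w\rfloor$, and fix further
distinct good places $P'_1,\ldots,P'_u$. They exist because $N+g\leq(r-2)g$.
Define linear maps
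$$
\ev:\cV\to\Sigma^N\qquad\text{and}\qquad\jet:\cV\to\Lambda^u,
$$
where $\ev_i(f)=f(P_i)$ and $\jet_i(f)$ is the expansion of $f$ at $P'_i$ modulo
$T^w$. The following proposition contains all that we use about the mask.

\begin{proposition}\label{prop:mask}
\begin{enumerate}
\item[(a)] The map $\ev$ is injective. For every $I\subseteq[N]$ with
$|I|\leq g$, the map $f\mapsto((\ev_i(f))_{i\in I},\jet(f))$ is onto
$\Sigma^I\times\Lambda^u$.
\item[(b)] Given lists $L_1,\ldots,L_N\subseteq\Sigma$ of size at most $\ell$,
one can compute $\xi_1,\ldots,\xi_u\in\Lambda$ in deterministic polynomial time
such that the following holds. If $f\in\cV$ has $\ev_i(f)\in L_i$ for at least
half of all $i\in[N]$, then $\jet_i(f)\neq\xi_i$ for all $i\in[u]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Injectivity follows from $N>4g$. The divisor
$4gP_\infty-\sum_{i\in I}P_i-w\sum_iP'_i$ has degree at least $2g$, so
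surjectivity follows from the Riemann--Roch theorem.

(b) Compute $Q$ by Lemma~\ref{lem:interpolate}. Expand it at $P'_i$ and divide
by the largest power of $T$ that divides all coefficients. The exponent is at
most $kN/4$, since a non-zero coefficient has at most that many zeros. Then
apply Lemma~\ref{lem:exclude}. \qed
\end{proof}

\subsection{Sending a Short Message Privately}\label{sec:short}

\begin{lemma}\label{lem:short}
For large $n$, there are $\kappa=\Omega(n)$ with $\kappa<n$ and public coins
$J_0$ that specify two efficiently computable linear maps, $x\mapsto Y$ and
$(Y,\mu)\mapsto W_0$, where $\mu\in\set{0,1}^\kappa$. The string $Y$ has at most
$\eta n$ bits, $W_0$ has at most $2\eta n$ bits, and the following hold.
\begin{enumerate}
\item[(a)] For all $\mu$ and all $x,x'$ with $\Hemp(x|x')\leq R$, a
polynomial-time algorithm recovers $\mu$ from $(J_0,W_0,x')$, except with
probability $2^{-\Omega(n)}$.
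\item[(b)] If $\Ent_2(\rho_{XB}|B)\geq\tau n$ and $\mu$ is a function of $X$
that does not depend on $J_0$, then
$d(\rho_{W_0BJ_0}|BJ_0)\leq2^{-\Omega(n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Parameters.} Let $s\geq1/c_0$ be a power of two, with $c_0$ from
Lemma~\ref{lem:hash}. For a power of two $r\geq128s$, put
$$
m:=\log|\Sigma|=2s\log r\qquad\text{and}\qquad
b:=\Big\lceil\frac m{R+2\eta}\Big\rceil\geq m\,.
$$
Choose the constant $r$ so large that $\eta b\geq1+s\log(2^{21}s^2)$, and that
Lemma~\ref{lem:types}(a) gives the size bound and probability at least $3/4$ at
length $b$. Since $(R+2\eta)b-1\leq m\leq(R+2\eta)b$, we then have
\begin{equation}\label{eq:params}
2^{(R+\eta)b}\leq\ell\,,\qquad m+1\leq(\tau-2\eta)b\,,\qquad
2^{-c_0b}\leq r^{-2}.
\end{equation}
Take the highest level of the tower for which $Nb\leq\eta n$, and let
$\kappa:=\lfloor u/(4|\Lambda|)\rfloor\leq g$. Each of $g$, $N$, $u$ and
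$\kappa$ is $\Omega(n)$.

\smallskip\noindent
{\em Construction.} The coins $J_0$ consist of the following independent and
uniform objects: a permutation $\pi_0$ of $[n]$, binary $m\times b$ matrices
$A_1,\ldots,A_N$, vectors $a_1,\ldots,a_u\in\set{0,1}^\kappa$, and elements
$\omega_1,\ldots,\omega_u\in\Lambda$. Permute $x$ by $\pi_0$, let
$x^{(1)},\ldots,x^{(N)}$ be the first $N$ blocks of length $b$, and define
$x'^{(i)}$ likewise. Identifying $\set{0,1}^m$ linearly with $\Sigma$, put
$$
Y:=\big(A_ix^{(i)}\big)_{i\in[N]}\in\Sigma^N\qquad\text{and}\qquad
\Enc(\mu):=\big((a_i\cdot\mu)\,\omega_i\big)_{i\in[u]}\in\Lambda^u.
$$
Fix a linear left inverse $\iota:\Sigma^N\to\cV$ of $\ev$, and a surjective
linear map $\syn$ from $\Sigma^N$ to bit strings whose kernel is $\ev(\cV)$.
For $U\in\Lambda^u$, define
$$
\Psi(Y,U):=\big(\syn(Y),\;U+\jet(\iota(Y))\big)\,,\qquad\text{and let}\qquad
W_0:=\Psi\big(Y,\Enc(\mu)\big)\,.
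$$
The map $\Psi$ is linear and surjective, and it vanishes on $(\ev(f),\jet(f))$
for every $f\in\cV$. The string $Y$ has $Nm\leq\eta n$ bits, and $W_0$ has at
most $(N+uw)m\leq2\eta n$ bits.

\smallskip\noindent
{\em Proof of (a).} Let $f:=\iota(Y)$ and $Y^\circ:=Y+\ev(f)$. The linear map
$Y\mapsto Y^\circ$ vanishes on $\ev(\cV)$, so Bob can compute $Y^\circ$ from
$\syn(Y)$. He forms the lists
$$
L_i:=Y^\circ_i+A_i\,\cT\big(x'^{(i)}\big)\,,
$$
which have size at most $\ell$ by~\eqref{eq:params}. If
$x^{(i)}\in\cT(x'^{(i)})$, then $\ev_i(f)\in L_i$. By
Lemma~\ref{lem:types}(a,b) and Hoeffding's inequality, this holds for at least
half of the blocks, except with probability $(n+1)^{2|\Gamma|}\eu^{-N/8}$. Fix
$\pi_0$ and $A_1,\ldots,A_N$ for which it does. Bob then computes
$\xi_1,\ldots,\xi_u$ with $\xi_i\neq\jet_i(f)$, by
Proposition~\ref{prop:mask}(b). Note that $f$ and the $\xi_i$ are now fixed,
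while the $a_i$ and $\omega_i$ are still uniform.

From $W_0$, Bob knows $U_i:=\jet_i(f)+(a_i\cdot\mu)\,\omega_i$. If $U_i=\xi_i$,
he concludes that $a_i\cdot\mu=1$. If $U_i+\omega_i=\xi_i$, he concludes that
$a_i\cdot\mu=0$. Both conclusions are correct because $\jet_i(f)\neq\xi_i$. One
of the two cases occurs exactly when $\omega_i=\jet_i(f)+\xi_i$. These events
have probability $1/|\Lambda|$ each, and they are independent of each other and
of $a_1,\ldots,a_u$. By the Chernoff bound, Bob obtains at least
$u/(2|\Lambda|)\geq2\kappa$ random linear equations for $\mu$, except with
probability $\eu^{-u/(8|\Lambda|)}$. They determine $\mu$, except with
probability $2^{-\kappa}$.

\smallskip\noindent
{\em Proof of (b).} Let $f_1$ be uniform over the kernel of $\jet$ and
independent of everything else. We first show that $Y+\ev(f_1)$ is close to
uniform given $\mu$, $B$ and $J_0$. For fixed $J_0$, let $\varrho(y,\mu)$ be the
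state of $Y$, $\mu$ and $B$, and decompose it as
$$
\varrho=\sum_{I\subseteq[N]}\varrho_I\,,\qquad
\varrho_I:=\prod_{i\in I}\Delta_i\prod_{i\notin I}\Av_i\;\varrho\,.
$$
Masking replaces $\varrho(y,\mu)$ by $\E_{f_1}[\varrho(y+\ev(f_1),\mu)]$. This
operation does not increase $\Norm{\cdot}_1$, and it fixes $\varrho_\emptyset$,
which is the ideal state. It annihilates $\varrho_I$ when $1\leq|I|\leq g$.
Indeed, $\varrho_I$ depends on $y$ only through the coordinates in $I$ and has
mean zero in them, and $\ev(f_1)$ is uniform on these coordinates by
Proposition~\ref{prop:mask}(a).

Now let $|I|=j>g$. Then $\Norm{\varrho_I}_1$ is the quantity considered in
Lemma~\ref{lem:hash}, for the $j$ blocks in $I$ and $V=\mu$. The lemma applies
with $\theta=\tau$ and $l=jb$, because
$jm+\kappa\leq j(m+1)\leq(\tau-2\eta)jb$. Using
$\binom Nj\leq(\eu N/j)^j\leq(\eu r/2)^j$ and~\eqref{eq:params}, we obtain
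$$
d\big(\rho_{(Y+\ev(f_1))\,\mu BJ_0}\big|\mu BJ_0\big)
\leq\sum_{j>g}\binom Nj2^{j-c_0jb}\leq\sum_{j>g}\Big(\frac\eu r\Big)^j\leq2^{-g}.
$$
Let $f_2$ be independent and uniform over a complement of the kernel of $\jet$,
so that $\jet(f_2)$ is uniform over $\Lambda^u$. By the above, the pair
$$
\big(Y+\ev(f_1+f_2),\;\Enc(\mu)+\jet(f_1+f_2)\big)
$$
is $2^{-g}$-close to uniform given $\mu$, $B$ and $J_0$. Its image under $\Psi$
is $W_0$, and $\Psi$ maps the uniform distribution to the uniform distribution.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:actproof}

{\em Construction.} With $\kappa$ from Lemma~\ref{lem:short}, put
$$
j_0:=\lceil1/\eta\rceil\,,\qquad t:=\lfloor\kappa/j_0\rfloor\,,\qquad
j_1:=\lceil n/t\rceil\,,\qquad m':=\lfloor(R+4\eta)t\rfloor\leq t\,.
$$
Then $t=\Omega(n)$ and $j_0<j_1=O(1)$. The coins are $J=(J_0,J_1)$. The part
$J_1$ is independent of $J_0$. It consists of a uniform permutation $\pi_1$ of
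$[n]$, the coins of an $m'\times t$ matrix $H'$ as in Lemma~\ref{lem:types}(c),
and uniform binary $m'\times(j-1)t$ matrices $G_j$ for $j_0<j\leq j_1$, all
independent.

Permute $x$ by $\pi_1$. For $j<j_1$, let $\bar x_j$ be the $j$-th block of $t$
bits of the result, and let $\bar x_{j_1}$ consist of its last $t$ bits. Let
$\bar x_{<j}$ consist of its first $(j-1)t$ bits. Define
$$
\mu:=\big(H'\bar x_1,\ldots,H'\bar x_{j_0}\big)\qquad\text{and}\qquad
W_j:=H'\bar x_j+G_j\,\bar x_{<j}\quad(j_0<j\leq j_1)\,.
$$
Pad $\mu$ with zeros to length $\kappa$, compute $Y$ and $W_0$ as in
Lemma~\ref{lem:short}, and set
$$
H_Jx:=(W_0,W_{j_0+1},\ldots,W_{j_1})\,.
$$
This is an efficiently computable linear function of $x$. Its length is at most
$2\eta n+(j_1-1)m'\leq(R+6\eta)n\leq(R+\eps)n$.

\smallskip\noindent
{\em Correctness.} Bob recovers $\mu$ by Lemma~\ref{lem:short}(a) and decodes
$\bar x_1,\ldots,\bar x_{j_0}$ from their syndromes. For $j=j_0+1,\ldots,j_1$ in
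turn, he knows $\bar x_{<j}$, removes the pad from $W_j$, and decodes
$\bar x_j$. He can fail only if he fails to recover $\mu$, or if the decoder
for $H'$ fails on some segment when given the correct syndrome. By
Lemmas~\ref{lem:short}(a) and~\ref{lem:types}(b,c), this has probability at
most
$$
2^{-\Omega(n)}+j_1(n+1)^{2|\Gamma|}\,2^{-\Omega(t)}=2^{-\Omega(n)}.
$$

\smallskip\noindent
{\em Privacy.} Fix $J_0$ and give $Y$ to the attacker. The string $Y$ does not
depend on $J_1$, and $\Ent_2(\rho_{XYB}|YB)\geq(\tau-\eta)n$
by~\eqref{eq:chain}. Let $j_0<j\leq j_1$, and fix $H'$ and all $G_i$ with
$i\neq j$. We apply Lemma~\ref{lem:hash} with side information $YB$, with
$\theta=\tau-\eta$, with the single sample $\bar X_{<j}$ hashed by $G_j$, and
with
$$
V:=\big(\mu,\,W_{j_0+1},\ldots,W_{j-1},\,H'\bar X_j\big)\,.
$$
Apart from the padding, $V$ has $jm'$ bits. The hypothesis of the lemma holds
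because $j-1\geq1/\eta$ and $R+9\eta\leq\tau$ give
$$
(j+1)m'\leq(1+2\eta)(R+4\eta)(j-1)t\leq(R+6\eta)(j-1)t\leq(\theta-2\eta)(j-1)t\,.
$$
So the pad $G_j\bar X_{<j}$ is $2^{1-c_0t}$-close to uniform given $V$, $Y$, $B$
and $J$. The same then holds for $W_j$, which differs from the pad by a part of
$V$.

By the triangle inequality, $(W_{j_0+1},\ldots,W_{j_1})$ is
$j_12^{1-c_0t}$-close to uniform given $\mu$, $Y$, $B$ and $J$. Since $W_0$ is a
function of $\mu$, $Y$ and $J$, this remains true given $W_0$, $B$ and $J$.
Finally, Lemma~\ref{lem:short}(b), applied for each value of $J_1$, shows that
$W_0$ is $2^{-\Omega(n)}$-close to uniform given $B$ and $J$. Altogether,
$$
d\big(\rho_{(H_JX)BJ}\big|BJ\big)\leq j_12^{1-c_0t}+2^{-\Omega(n)}=2^{-\Omega(n)}.
$$
\qed

\section{Application I: Re-usable Keys at Full Rate}\label{sec:AppI}

We return to the scenario of~\cite{DS05,FS08}. Alice and Bob use a long-term key
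$K$ to obtain raw keys $X$ and $X'$. For instance, $K$ may select positions in a
public randomizer, or measurement bases. The attacker holds a quantum system
$Z$, and the model at hand guarantees that $X$ has high entropy given both $K$
and $Z$. Alice now picks $J$ and a uniformly random binary matrix $G$,
independently of $X$, $X'$, $K$ and $Z$. She sends $J$, $G$ and $W=H_JX$ over an
authenticated channel, and she takes $S=GX$ as the new key.

\begin{corollary}
Fix $0\leq R<\tau\leq1$ and $0<\eps<(\tau-R)/2$. Let $n$ be large, let $H_J$ and
$c$ be as in Theorem~\ref{thm:main}, and let $G$ have
$\lfloor(\tau-R-2\eps)n\rfloor$ rows. Suppose that
$\Ent_2(\rho_{XKZ}|KZ)\geq\tau n$ and that $\Pr[\Hemp(X|X')>R]\leq\delta$. Then
Bob computes $S$ in polynomial time, except with probability $\delta+2^{-cn}$,
and
$$
d\big(\rho_{(S,W)KZJG}\big|KZJG\big)\leq2^{-cn}+2^{-\eps n/2}.
$$
\end{corollary}
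\begin{proof}
Correctness is immediate from Theorem~\ref{thm:main}. For each value of $J$,
inequality~\eqref{eq:chain} shows that $X$ has collision-entropy at least
$(\tau-R-\eps)n$ given $WKZ$. This exceeds the length of $S$ by at least
$\eps n$. By privacy amplification~\cite{Renner05}, $S$ is therefore
$2^{-\eps n/2}$-close to uniform given $WKZJG$. By Theorem~\ref{thm:main} with
$B=KZ$, the message $W$ is $2^{-cn}$-close to uniform given $KZJG$. \qed
\end{proof}

Thus the message and the new key together can be replaced by independent random
strings. They add nothing to what the attacker knows about $K$, even if $S$ is
later disclosed. The key rate approaches $\tau-R$, just as for an ordinary
syndrome followed by privacy amplification. For example, $\tau=1/2$ allows an
error rate of $11\%$. If Bob loses a fraction $p_0$ of the positions, knows
which ones, and has error rate at most $p\leq1/2$ on the others, then one can
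take $R=p_0+(1-p_0)h(p)$.

\section{Application II: Decodable Codes of Linear Dual Distance}\label{sec:AppII}

The {\em dual distance} of a linear code is the smallest weight of a non-zero
parity check. It exceeds $i$ exactly if the bits of a random codeword are
$i$-wise independent and uniform. We write $\mathrm{BSC}_p$ for the binary
symmetric channel with crossover probability $p$.

\begin{corollary}
For all constants $0<p<p'\leq1/2$ and $\eps>0$, there are a constant $c'>0$ and
a randomized polynomial-time algorithm that, for large $n$, outputs a binary
linear code of length $n$ and rate at least $1-h(p)-\eps$, together with a
polynomial-time decoder. Except with probability $2^{-c'n}$, the following hold.
\begin{enumerate}
\item[(a)] The dual distance is at least $c'n$.
\item[(b)] Every codeword sent through $\mathrm{BSC}_p$ is decoded correctly,
except with probability $2^{-c'n}$.
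\item[(c)] A uniformly random codeword sent through $\mathrm{BSC}_{p'}$ is
$2^{-c'n}$-close to uniform.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $p<p_1<p_2<p'$ with $h(p_1)\leq h(p)+\eps/2$. Apply
Theorem~\ref{thm:main} with $R=h(p_1)$, some $\tau$ strictly between $h(p_1)$
and $h(p_2)$, and $\eps/2$ in place of $\eps$. Output the code $\ker H_J$.

For (a), fix $a\neq0$ and let $X$ be uniform over $\set{x:a\cdot x=0}$. Its
entropy is $n-1\geq\tau n$. If $a$ is in the row space of $H_j$, then $H_jX$
lies in a hyperplane and has $L_1$-distance at least $1$ from uniform. By
privacy, $a$ is thus a parity check with probability at most $2^{-cn}$. Now take
a union bound over all $a$ of weight at most $c'n$, with $c'$ so small that
$h(c')\leq c/2$.

For (b), the syndrome of the received word is $H_Je$, where $e$ is the error
vector. Except with probability $2^{-\Omega(n)}$, the weight of $e$ is at most
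$p_1n$, and then $\Hemp(e|0^n)\leq R$. So $\Dec(J,H_Je,0^n)=e$, except with
probability $2^{-\Omega(n)}$ over $e$ and $J$.

For (c), the error vector has weight at least $p_2n$, except with probability
$2^{-\Omega(n)}$. Each such vector has probability at most
$(p')^{p_2n}(1-p')^{(1-p_2)n}\leq2^{-h(p_2)n}$. Conditioned on this event, the
error vector therefore has min-entropy at least $\tau n$, and~\eqref{eq:mask}
applies.

In both (b) and (c), Markov's inequality turns the bound on the average over
$J$ into a bound for all but an exponentially small fraction of the indices.
\qed
\end{proof}

\section{Conclusion}\label{sec:Concl}

For constant rates and errors independent of the public coins, private error
correction can be done in polynomial time up to the information-theoretic
threshold. The message has asymptotically optimal length, and the leakage to a
quantum attacker is exponentially small. Several questions remain. Our field
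size and the window length $w$ are enormous constants, so the exponent $c$ is
tiny, and a construction for realistic block lengths would need new ideas. We
also do not obtain the theorem from a family of optimal bias. It is open whether
there are efficiently decodable families of rate close to $1-h(p)$ that are
$\delta$-biased with $\log(1/\delta)$ close to $(1-h(p))n/2$. By~\cite{FS08},
such families would match the security bound of universal hashing.

\begin{appendix}

\section{Proof of Lemma~\ref{lem:types}}\label{app:types}

(a) There are at most $(b+1)^{2|\Gamma|}$ joint types. For fixed $x'$, a joint
type of conditional entropy at most $R+\eta/2$ is realized by at most
$2^{(R+\eta/2)b}$ strings $x$~\cite{CK11}. This gives the size bound. By
Chebyshev's inequality, the joint type of $b$ independent samples converges in
probability to the source, uniformly over all sources. The second claim follows
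because conditional entropy is uniformly continuous.

(b) The joint type of $(x,x')$ is an $R$-source. With probability at least
$(n+1)^{-2|\Gamma|}$, a sequence of $n$ independent samples of it has exactly
this type~\cite{CK11}. Conditioned on that event, the sequence is distributed
like the randomly permuted one.

(c) There is a constant $\delta>0$ such that, for all large $t$, there is an
efficiently constructible binary linear code of length $t$ and redundancy at
most $\eta t$ that is efficiently decodable from $\delta t$ errors; shortened
Justesen codes~\cite{Jus72} will do. Let $b$ be a large constant, and cut $x$
into blocks of length $b$. The string $H'x$ consists of the syndrome of $x$ for
this code, the fewer than $b$ leftover bits, and an independent random linear
hash of $\lceil(R+2\eta)b\rceil$ bits for each block. For $b\geq2/\eta$ and large
$t$, these are at most $\lfloor(R+4\eta)t\rfloor$ bits, and we pad with zeros.

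For each block, the decoder picks an element of the list from (a) that has the
right hash value, or an arbitrary string if there is none. It errs only if the
true block is not in the list or collides with another element of the list. For
large $b$, this has probability at most $\delta/2$, independently for all
blocks. By Hoeffding's inequality, the resulting estimate $\hat x$ differs from
$x$ in at most $\delta t$ positions, except with probability $2^{-\Omega(t)}$.
The decoder knows the syndrome of $x+\hat x$ and so finds $x$. \qed

\section{Proof of Lemma~\ref{lem:poles}}\label{app:poles}

Let $\Diff$ be the different of $F$ over $\Fq(z)=\Fq(z_1)$, and put
$D:=P_\infty+2\Diff$. By the Hurwitz genus formula,
$\deg\Diff\leq2g-2+2g/r$, so $\deg D\leq6g$. Good places are unramified and
differ from $P_\infty$, so they are not in the support of $D$.

Let $P$ be any place, with local parameter $t$, completion $K((t))$ and
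valuation $v_P$. Let $\partial_i$ be the $i$-th Hasse derivative with respect to
$t$. For $f\in\cL(4gP_\infty)$, we have $v_P(\partial_if)\geq0$ if
$P\neq P_\infty$, and $v_P(\partial_if)\geq-4g-i$ if $P=P_\infty$.

Let $\epsilon$ be a formal variable. Since $F$ is separable over $\Fq(z)$, the
map $f\mapsto\sum_jf^{[j]}\epsilon^j$ is the only $\Fq$-algebra homomorphism
$F\to K((t))[[\epsilon]]$ that is the inclusion modulo $\epsilon$ and sends $z$
to $z+\epsilon$. Hence
\begin{equation}\label{eq:subst}
\sum_jf^{[j]}\epsilon^j=\sum_i(\partial_if)\,\zeta^i\,,
\end{equation}
where $\zeta$ is the power series in $\epsilon$ without constant term that
solves $\epsilon=\sum_{i\geq1}(\partial_iz)\zeta^i$.

Suppose first that $z$ is regular at $P$, which includes the case $P=P_\infty$.
Then $z':=\partial_1z$ is non-zero, and $v_P(z')$ is the coefficient $d_P$ of
$P$ in $\Diff$. Writing $\zeta=z'\tilde\zeta$ and
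$\epsilon=(z')^2\tilde\epsilon$, the equation for $\zeta$ becomes
$$
\tilde\epsilon=\tilde\zeta+\sum_{i\geq2}(\partial_iz)(z')^{i-2}\,\tilde\zeta^{\,i}.
$$
Its coefficients lie in $K[[t]]$ and its linear coefficient is $1$. So
$\tilde\zeta$, and with it $\zeta$, is a power series in $\tilde\epsilon$ over
$K[[t]]$ without constant term. The coefficient of $\epsilon^j$ in $\zeta^i$
therefore has valuation at least $-2jd_P$, and it is zero for $i>j$.
By~\eqref{eq:subst}, $v_P(f^{[j]})\geq-2jd_P$ if $P\neq P_\infty$, and
$v_P(f^{[j]})\geq-4g-j-2jd_P$ if $P=P_\infty$.

If $z$ has a pole at $P$, then $P$ lies above the split value $a_0$, and we may
take $t=1/z$. Then $\zeta=t/(1+t\epsilon)-t$ has coefficients in $K[[t]]$, so
$f^{[j]}$ is regular at $P$ by~\eqref{eq:subst}. \qed

\end{appendix}

\end{document}
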